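# Sharp sample size thresholds for screening with M quantile correlations under monotone inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile correlation screening (QC-SIS) ranks $p$ predictors by averaging squared quantile correlations over $n$ equally spaced levels. We determine how much can be gained, in the worst case, by changing the levels and the way they are combined. The predictors are strictly sub-Gaussian, and at most $n$ of them are marginally dependent on the response. Each active predictor has a monotone inverse regression with variance at least $r$, where $1/n\le r\to0$ and $(\log n)^4=o(\log p)$. Let $T=\log\{2r^{-1}\log(1/r)\}$. For scores that are nondecreasing in the absolute quantile correlations at $M$ common levels, the sample size threshold for sure screening is $\kappa_M(1+e^{T/M})r^{-1}\log p$, with explicit constants $\kappa_M\to1$. For additive scores it is larger by the factor $1+e^{-T/M}$. Both results hold for every fixed $M$ and for $M\to\infty$. The lower bounds allow the levels and the score to be chosen after seeing the data. The threshold of QC-SIS is $4r^{-2}\log p$, so two well-placed levels already improve on it polynomially.

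*AMS 2010 subject classifications:* 62G20, 62H20, 62C20

*Keywords:* Quantile correlation; Sure screening; Lower bound; Quantile levels

## 1. Introduction

Since the work of Fan and Lv [7], marginal screening has been a common first step in ultrahigh-dimensional regression. Ma and Zhang [15] proposed QC-SIS, which averages the square of the quantile correlation of Li et al. [12] over the levels $\tau=j/(n+1)$. They observed that QC-SIS is a weighted form of the sure independent ranking and screening (SIRS) of Zhu et al. [19], and argued that the weight makes it the better procedure. This raises three questions: how many levels are needed, where they should be placed, and how they should be combined.

Three lines of research are relevant. (i) *Model-free screening.* He et al. [9] screened at a given quantile level, and Mai and Zou [16] fused several slicings of the response. More recent indices include projection correlation [14] and copula divergence [5]. These works give sufficient conditions in terms of their own indices, which do not identify the best choice of levels. (ii) *Lower bounds.* Wainwright [18] treated support recovery in linear models, and Lin et al. [13] obtained minimax rates for sliced inverse regression. Neither involves a budget of quantile levels. (iii) *Ordered alternatives.* Bartholomew [3] derived the likelihood ratio test for ordered means. Abelson and Tukey [1] found the maximin contrast by reducing monotone signals to steps, a reduction that we also use. Inglot et al. [11] computed efficiencies of particular weighted rank statistics at vanishing significance levels.

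We measure the signal by $\mathrm{var}\{\mathrm E(X_k\mid Y)\}$, which does not refer to any screening index. For monotone inverse regressions, under the conditions of Section 2.3, we find the asymptotically exact sample size required by the best rule with $M$ levels. We do the same for the best additive rule, for QC-SIS and for SIRS. The lower bounds are proved by constructing one model on which all rules of the given type fail simultaneously. To our knowledge, the trade-off between sample size and number of levels was not previously known in this problem, even in order of magnitude.

Section 2 describes the rules and states the results. Section 3 gives examples, and Section 4 discusses limitations. The theorems are proved in the Appendix.

## 2. Method

### 2.1. Some preliminaries

Let $Y$ have a continuous distribution function $F$, and put $U=F(Y)$. As in [15], the predictors $X_1,\dots,X_p$ have mean zero and variance one. The active set $\mathcal A$ consists of those $k$ for which the conditional distribution of $Y$ given all predictors depends on $X_k$.

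We index a level $\tau$ by its logit $t=\log\{\tau/(1-\tau)\}$. Define
$$s_t(u)=\frac{\tau-I(u\le\tau)}{\sqrt{\tau-\tau^2}},\qquad K(t,x)=\int_0^1s_t(u)s_x(u)\,du=e^{-|t-x|/2}.$$
The step $s_t$ takes the values $-e^{-t/2}$ and $e^{t/2}$. The quantile correlation of $Y$ and $X_k$ at level $\tau$ is $q_k(t)=\mathrm E\{X_ks_t(U)\}$.

Given $n$ independent observations, let $R_i$ be the rank of $Y_i$. The sample quantile correlations are
$$\hat q_{kj}=\frac1n\sum_{i=1}^nX_{ik}\,s_{t_j}(R_i/n),\qquad t_j=\log\frac j{n-j},\qquad 1\le j<n.$$
For weights $\omega_j\ge0$, put
$$\hat W_k=\sum_j\omega_j\hat q_{kj}^2.\tag{1}$$
SIRS, with centered columns, has $\omega_j=j(n-j)/n^3$. QC-SIS has $\omega_j=1/n$, apart from its use of the levels $j/(n+1)$. Theorem 3 covers both versions of QC-SIS.

### 2.2. Screening procedures with M levels

A *monotone rule with $M$ levels* consists of a set $J\subset\{1,\dots,n-1\}$ with $|J|\le M$ and a function $\Psi:[0,\infty)^J\to\mathbb R$ that is nondecreasing in each coordinate. It assigns to $X_k$ the score
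$$S_k=\Psi(|\hat q_{kj}|,\ j\in J).$$
The rule is *additive* if $S_k=\sum_{j\in J}\psi_j(|\hat q_{kj}|)$ with nondecreasing $\psi_j$. Additive rules include (1), weighted sums of other positive powers, and Fisher's combination of level-wise normal $p$-values.

Let $d$ be the number of predictors retained. A rule *succeeds* if, for every $k\in\mathcal A$, at most $d$ indices $l$ satisfy $S_l\ge S_k$.

We next define the rules that will be shown to be optimal. For a signal level $r$, write
$$L=\log(1/r),\qquad T=\log(2L/r),\qquad y=T/M.$$
Let $\beta(a)=(1+\sqrt{1-a})/2$, and define
$$c_1=1,\quad c_2=\tfrac12,\quad c_M=\max_{0\le a\le1/2}a\,\beta(a)^2\beta(2a)^{M-3}\ \ (M\ge3),\qquad\kappa_M=(2/c_M)^{1/M}.\tag{2}$$
Thus $\kappa_1=\kappa_2=2$ and $\kappa_3\approx1.764$. Taking $a=1/M$ shows that $1/(eM)\le c_M\le1$, so $\kappa_M\ge1$ and $\kappa_M\to1$.

*Fixed $M$.* Put $\eta=2e^{-y}/\kappa_M$. To logits $z_1\le\dots\le z_M$ attach the numbers
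$$A_0=(\eta e^{T+z_1})^{1/2},\qquad A_i=\frac\eta2e^{(z_{i+1}-z_i)/2}\ \ (0<i<M),\qquad A_M=(\eta e^{T-z_M})^{1/2}.\tag{3}$$
Their product is always $c_M$. Choose the $z_i$ so that $(A_0,\dots,A_M)$ is $(1,1)$ if $M=1$, is $(2^{-1/2},1,2^{-1/2})$ if $M=2$, and otherwise is
$$\big(\sqrt a,\ \beta(a),\ \beta(2a),\dots,\beta(2a),\ \beta(a),\ \sqrt a\big),$$
where $a$ is a maximizer in (2).

*Diverging $M$.* Put $M'=\min(M,\lceil L^2\rceil)$ and use
$$z_i=\Big(i-\frac{M'+1}2\Big)h\quad(1\le i\le M'),\qquad h=\frac{2(T+2\ell)}{M'},\qquad\ell=\frac{\log M'}4.\tag{4}$$

In both cases, let $t_{j(i)}$ be the sample level nearest to $z_i$, and let $J$ be the set of indices $j(i)$. The two scores are
$$S_k^{\rm add}=\sum_i\hat q_{k,j(i)}^2,\tag{5}$$
$$S_k^{\rm mon}=\max\Big\{\sum_{j\in J}\alpha_j|\hat q_{kj}|:\ \alpha_j\ge0,\ \sum_{j,l\in J}\alpha_j\alpha_lK(t_j,t_l)\le1\Big\}.\tag{6}$$
The second is a variant of Bartholomew's statistic [3].

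### 2.3. Theoretical properties

Throughout, $n\to\infty$, the number $M$ is fixed or tends to infinity, and
$$1/n\le r\to0,\qquad(\log n)^4=o(\log p),\qquad\sqrt n\le d\le n.\tag{7}$$
Let $\mathcal P$ be the class of distributions in Section 2.1 that satisfy the following conditions.

**(C1)** $\mathrm E\exp(aX_k)\le\exp(a^2/2)$ for all real $a$ and all $k$.

**(C2)** For $k\in\mathcal A$, the function $m_k(u)=\mathrm E(X_k\mid U=u)$ is monotone and $\int_0^1m_k^2\ge r$.

**(C3)** At most $d$ predictors are marginally dependent on $Y$.

Dependence among the predictors is otherwise unrestricted. Define
$$N_M^{\rm mon}=\kappa_M(1+e^{T/M})\frac{\log p}r,\qquad N_M^{\rm add}=(1+e^{-T/M})N_M^{\rm mon}.$$
In the three theorems, (7) is assumed and $\varepsilon\in(0,1)$ is fixed.

**Theorem 1 (Lower bounds).**

(i) *If $n\le(1-\varepsilon)N_M^{\rm mon}$, there are distributions in $\mathcal P$ under which, with probability tending to one, all monotone rules with $M$ levels fail simultaneously.*

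(ii) *If $n\le(1-\varepsilon)N_M^{\rm add}$, the same holds for all additive rules with $M$ levels.*

*In these distributions every predictor is standard normal. If $M\to\infty$, the predictors can also be taken to be independent.*

Because the failure is simultaneous, it does not help to choose $J$ and $\Psi$ from the data, or with knowledge of the true distribution.

**Theorem 2 (Attainment).** *The following rules succeed with probability tending to one, uniformly over $\mathcal P$:*

(i) *rule (5) for fixed $M$, and rule (6) for $M\to\infty$, if $n\ge(1+\varepsilon)N_M^{\rm mon}$;*

(ii) *rule (5), if $n\ge(1+\varepsilon)N_M^{\rm add}$.*

**Theorem 3 (QC-SIS and SIRS).** *Let*
$$N=\frac{4\log p}{r^2}\ \text{ for QC-SIS},\qquad N=\frac{16L\log p}{\pi^2r^2}\ \text{ for SIRS}.$$
*If $n\ge(1+\varepsilon)N$, the procedure succeeds with probability tending to one, uniformly over $\mathcal P$. If $n\le(1-\varepsilon)N$, it fails with probability tending to one under some distributions in $\mathcal P$ with independent standard normal predictors, only one of which is active.*

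**Remark 1.** If $M/L\to\infty$, then $N_M^{\rm mon}\sim2r^{-1}\log p$. No procedure of any kind has a smaller threshold, by a standard argument for linear models (compare [18]). Let $Y=\sqrt rX_k+\sqrt{1-r}\,\xi$, where $\xi$ and the predictors are independent standard normal. The log-likelihood ratio against complete independence has mean $-(n/2)\log(1-r)$ and variance $nr$. If $n\le2(1-\varepsilon)r^{-1}\log p$, it is below $(1-\varepsilon/2)\log p$ with probability tending to one. The probability of retaining $X_k$, averaged over $k$, is then at most $o(1)+dp^{-\varepsilon/2}\to0$.

**Remark 2.** In Theorem 2, (C1) can be dropped for predictors with continuous distribution functions $F_k$. Replace $X_{ik}$ by the expected normal order statistic at its rank within column $k$, and impose (C2) on $Z_k=\Phi^{-1}\{F_k(X_k)\}$. The justification follows the proof of Theorem 2.

## 3. Examples

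**Example 1.** Let $X$ be a normal vector with standardized coordinates, and let $Y=g(b^\top X+\xi)$. Here $g$ is strictly increasing, and $\xi$ is independent of $X$ with a log-concave density. Then $\mathrm E(X_k\mid Y)$ is a multiple of $\mathrm E(b^\top X\mid Y)$, which is monotone by Efron's theorem [6]. Thus (C2) holds if each active predictor has squared correlation at least $r$ with some transformation of $Y$.

**Example 2.** Fix $c\in(0,1)$, and put $H=\sqrt{2cL}$ and $\alpha=r/(2H^2)$. Let
$$m_1(u)=H\{I(u>1-\alpha)-I(u\le\alpha)\}.\tag{8}$$
By Lemma 4, this is the inverse regression of a standard normal predictor. Its mean shifts only when the response is extreme. As $c\uparrow1$, this signal is least favorable for both QC-SIS and SIRS.

**Example 3.** For $M=2$, rule (5) adds the squared quantile correlations at $\tau$ and $1-\tau$, where $\tau\sim\sqrt{r/(8L)}$. Table 1 compares it with the other rules.

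**Table 1.** Asymptotic thresholds over $\mathcal P$, divided by $\log p$.

| Rule | Threshold |
|---|---|
| Best single level (the median) | $4L\,r^{-2}$ |
| SIRS | $(16/\pi^2)L\,r^{-2}$ |
| QC-SIS | $4r^{-2}$ |
| Best two levels | $\sqrt{8L}\,r^{-3/2}$ |
| Best $M$ levels, $M$ fixed | $\kappa_M(2L)^{1/M}r^{-1-1/M}$ |
| Best additive rule, $T/M\to y_0<\infty$ | $2(1+\cosh y_0)\,r^{-1}$ |
| Best monotone rule, $T/M\to y_0<\infty$ | $(1+e^{y_0})\,r^{-1}$ |

## 4. Discussion

Theorem 3 supports the comparison made in [15]: in the worst case over $\mathcal P$, QC-SIS needs fewer observations than SIRS by the factor $4L/\pi^2$. However, both have the same power of $r$ as the median alone. Order $\log(1/r)$ levels are necessary and sufficient for a monotone rule to reach the optimal order $r^{-1}\log p$.

When $M/L\to\infty$, additivity costs a factor of two. For weighted squares, this value is suggested by the constants $4$ and $2$ in Hardy's inequality and its reverse for monotone functions [17]. Theorem 1 gives the cost for every budget $M$, and shows that nonlinear or data-dependent summands cannot reduce it.

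The results are asymptotic and concern the worst case. They do not say that two levels beat QC-SIS on a given data set. The optimal levels depend on $r$, and the lower bounds assume that all predictors are scored by the same rule. We have not treated polynomial dimension, nonmonotone inverse regressions, or designs in which more than $d$ predictors are marginally dependent on $Y$.

## Appendix

Put
$$\delta=\sqrt{2\log p/n},\qquad\Delta=C_0(\log n)^{3/2}/\sqrt n,$$
where $C_0$ is a large absolute constant. By (7), $L\le\log n$ and $\Delta\sqrt{\log n}=o(\delta)$. Changing signs if necessary, we take every active $m_k$ to be nondecreasing.

Let $\mathcal H$ be the Hilbert space of functions $q(t)=\int_0^1ms_t$, where $m\in L^2(0,1)$ has mean zero, with norm $\|q\|=\|m\|_2$. The function $K_x=K(\cdot,x)$ corresponds to $m=s_x$, and $\langle q,K_x\rangle=q(x)$.

If $m$ is nondecreasing, let $\mu$ be the image of $\sqrt{u(1-u)}\,dm(u)$ under the logit map. Writing $m$ as a mixture of steps gives
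$$q(t)=\int K(t,x)\,d\mu(x),\qquad\|q\|^2=\iint K(x,x')\,d\mu(x)\,d\mu(x').\tag{A.1}$$
In particular, $\log q$ is $\frac12$-Lipschitz when $m\ne0$. We also use
$$K(t,x')\ge K(t,x)K(x,x'),\tag{A.2}$$
with equality when $x$ lies between $t$ and $x'$.

By (C1) and Jensen's inequality, $\Pr\{|m_k(U)|>v\}\le2e^{-v^2/2}$. Hence, with $B^2=2L+4\log L$,
$$\int m_k^2I(|m_k|>B)\le(2B^2+4)e^{-B^2/2}=o(r).\tag{A.3}$$
This remains true if $m_k$ is multiplied by a constant in $(0,1]$. When bounding $q_k$ from below, we may therefore assume that $\int m_k^2=r$.

**Lemma 1.** *Let $Z=\{z_1<\dots<z_\nu\}$ and $h_i=z_{i+1}-z_i$. Let $P$ be the projection onto the span of the $K_{z_i}$.*

(a) *There is a nonnegative combination $\chi_Z$ of the $K_{z_i}$ that equals one on $Z$, and $\|\chi_Z\|^2=1+\sum_i\tanh(h_i/4)$.*

(b) *Let $z<z'$ be consecutive points of $Z\cup\{\pm\infty\}$, and let $z\le x\le x'\le z'$. Then $PK_x$ is a nonnegative combination of $K_z$ and $K_{z'}$, where $K_{\pm\infty}=0$. It agrees with $K_x$ outside $(z,z')$, and*
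$$\langle PK_x,PK_{x'}\rangle=K(x,x')\Big\{1-\frac{(1-e^{z-x})(1-e^{x'-z'})}{1-e^{z-z'}}\Big\}.\tag{A.4}$$

**Proof.** For (a), take
$$\chi_Z=\tfrac12(K_{z_1}+K_{z_\nu})+\tfrac12\sum_i\tanh(h_i/4)(K_{z_i}+K_{z_{i+1}}).$$
Since $\tanh(h/4)(1+e^{-h/2})=1-e^{-h/2}$, the terms on each side of a point of $Z$ telescope to $1/2$. The squared norm is then the sum of the coefficients.

For (b), put $a=K(z,x)$ and $b=K(x,z')$. The function
$$\{a(1-b^2)K_z+b(1-a^2)K_{z'}\}/(1-a^2b^2)$$
agrees with $K_x$ at $z$ and $z'$, and hence outside $(z,z')$ by (A.2). It therefore equals $PK_x$. Evaluating it at $x'$ gives (A.4). □

For every set $Z$ of sample levels, (a) gives $\|\chi_Z\|^2\le1+\log n$.

Let $\mathbf x_k$ be the $k$th column of the data, ordered by the response. Then $\sqrt n\,\hat q_{kj}=\mathbf v_j^\top\mathbf x_k$, where $\mathbf v_j=n^{-1/2}(s_{t_j}(i/n))_{i\le n}$ and $\mathbf v_j^\top\mathbf v_l=K(t_j,t_l)$. We call $X_k$ *null* if it is independent of $Y$.

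**Lemma 2.** *Each of the following holds with probability tending to one, uniformly over $\mathcal P$.*

(a) *$|\hat q_{kj}-q_k(t_j)|\le\Delta$ for all $k\in\mathcal A$ and all $j$.*

(b) *For a given nonrandom matrix $Q$, every null predictor satisfies $|Q\mathbf x_k|\le\|Q\|_F+\|Q\|_{\rm op}\sqrt{2\log(np)}$.*

**Proof.** (a) Truncate the active predictors at $b=4\sqrt{\log n}$. With probability $1-O(n^{-6})$ no observation changes, and $q_k$ changes uniformly by $O(n^{-3})$.

The variables $s_{t_j}(U)$ and $s_{t_j}(U)X_k/b$ now have second moments at most one and absolute values at most $\sqrt n$. By Bernstein's inequality and a union bound, all their sample means are within $C\log n/\sqrt n$ of their expectations, with probability tending to one.

For fixed $j$, the differences $s_{t_j}(R_i/n)-s_{t_j}(U_i)$ have a common sign, and $\sum_is_{t_j}(R_i/n)=0$. Their mean absolute value is thus $|n^{-1}\sum_is_{t_j}(U_i)|$. The total error is at most $2Cb\log n/\sqrt n+O(n^{-3})$.

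(b) Theorem 1 of Hsu et al. [10] states the following. If $\mathrm Ee^{a^\top\mathbf x}\le e^{|a|^2/2}$ for all $a$, and $\Sigma=Q^\top Q$, then
$$\Pr\big\{|Q\mathbf x|^2>\mathrm{tr}\,\Sigma+2\sqrt{u\,\mathrm{tr}\,\Sigma^2}+2u\|\Sigma\|_{\rm op}\big\}\le e^{-u}.$$
A null column satisfies the assumption. Take $u=\log(np)$ and use $\mathrm{tr}\,\Sigma^2\le\|\Sigma\|_{\rm op}\mathrm{tr}\,\Sigma$. □

For nonrandom weights in (1), put $W_k=\sum_j\omega_jq_k(t_j)^2$. Let $\lambda$ be the largest eigenvalue of $(\sqrt{\omega_j\omega_l}K(t_j,t_l))_{j,l}$, so that $\lambda=\max_{\|f\|=1}\sum_j\omega_jf(t_j)^2$. Lemma 1(a) gives $\sum_j\omega_j\le\lambda(1+\log n)$. Hence Lemma 2 yields, uniformly in $k$,
$$\sqrt{\hat W_k/\lambda}=\sqrt{W_k/\lambda}+o(\delta)\quad(k\text{ active}),\qquad\sqrt{\hat W_k/\lambda}\le\{1+o(1)\}\delta\quad(k\text{ null}).\tag{A.5}$$

The next lemma is a one-sided form of the fact that a large Gaussian sample fills a ball of its reproducing kernel space; see Goodman [8].

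**Lemma 3.** *Suppose that at least $p/2$ predictors form a standard normal vector independent of $Y$. Fix $\theta\in(0,1)$. With probability tending to one, for every $f\in\mathcal H$ with $\|f\|\le\theta\delta$, at least $n$ of these predictors satisfy $\hat q_{kj}\ge f(t_j)+\Delta$ for all $j$.*

**Proof.** Their vectors $\sqrt n(\hat q_{kj})_j$ are independent copies of $\zeta\sim N(0,\mathbf K)$, where $\mathbf K=(K(t_j,t_l))_{j,l}$. The cube $\mathcal C=[-b,b]^{n-1}$, with $b=2\sqrt{\log n}$, has probability at least $1/2$.

Given $f$, put $a_j=\lceil\sqrt n\{f(t_j)+\Delta\}\rceil$ and $w_j=\sqrt n\{f(t_j)+\Delta\}+1+b$. By Lemma 1(a),
$$(w^\top\mathbf K^{-1}w)^{1/2}\le\sqrt n\|f\|+(\sqrt n\Delta+1+b)\sqrt{1+\log n}\le\{\theta+o(1)\}\sqrt{2\log p}.$$
The symmetry of $\mathcal C$ and Jensen's inequality give, for large $n$,
$$\Pr(\zeta_j\ge a_j\text{ for all }j)\ge\Pr(\zeta\in w+\mathcal C)\ge\tfrac12e^{-w^\top\mathbf K^{-1}w/2}\ge p^{-\theta}.$$
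By the binomial Chernoff bound, the probability that fewer than $n$ copies satisfy these inequalities is at most $\exp(-p^{1-\theta}/16)$. Since $|f(t)|\le\|f\|$, at most $(C\sqrt{\log p})^n$ integer vectors $a$ can occur. A union bound and (7) complete the proof. □

**Lemma 4.** *Fix $c\in(0,1)$ and $C$. Suppose that $m:(0,1)\to\mathbb R^\nu$ satisfies*
$$\int m=0,\qquad\sup|m|^2\le2cL,\qquad\int|m|^2\le rL^C.$$
*For $r$ small enough, depending only on $c$ and $C$, there is a pair $(X,U)$ with positive joint density such that $X\sim N(0,I_\nu)$, $U$ is uniform, and $\mathrm E(X\mid U)=m(U)$.*

**Proof.** Choose $\theta\in(\sqrt c,1)$, put $z=|m(u)|/\theta$, and let $\varphi$ be the standard normal density. Define
$$h_u(x)=\frac{|m(u)|}{\varphi(z)}\Big[I\{x^\top m(u)>z|m(u)|\}-\{1-\Phi(z)\}\Big].$$
Under $N(0,I_\nu)$ we have $\mathrm Eh_u(X)=0$ and $\mathrm E\{Xh_u(X)\}=m(u)$. Mills' inequality gives $h_u\ge-\theta$. Separating the cases $|m|\le1$ and $|m|>1$, we also get
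$$\int\sup_xh_u(x)\,du\le C'\int\big(|m|+|m|^2r^{-c/\theta^2}\big)\to0.$$
Thus $1+h_u(x)-\int h_v(x)\,dv$ is a positive density with respect to the product of the normal and uniform laws. It has the required marginals and conditional mean. □

The next lemma is the source of the constants $c_M$.

**Lemma 5.** *For $A\in(0,\infty)^{M+1}$, let $V(A)$ be the maximum of*
$$A_0\sqrt{w_0}+A_M\sqrt{w_M}+\sum_{0<i<M}A_iw_i\tag{A.6}$$
*over $w_i\ge0$ with $\sum_iw_i\le1$ and $w_{i-1}w_i=0$ for $1\le i\le M$. Some maximizer has at most one nonzero $w_i$ with $0<i<M$. Moreover, $\max\{\prod_iA_i:V(A)\le1\}=c_M$, and the vector specified after (3) attains this maximum.*

**Proof.** The first assertion follows from linearity in the interior coordinates. For $0\le a\le1$ and $b\ge0$, maximizing a quadratic in $\sqrt w$ shows that
$$\max_{0\le w\le1}\{\sqrt{aw}+b(1-w)\}\le1\quad\Longleftrightarrow\quad b\le\beta(a).$$
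If $M=1$, then $V(A)\le1$ means that $A_0,A_1\le1$. If $M\ge2$, it means that $A_0^2+A_M^2\le1$ and
$$A_i\le\beta\{A_0^2I(i>1)+A_M^2I(i<M-1)\},\qquad0<i<M.$$
Since $\log a$ and $\log\beta(a)$ are concave, the product is largest when $A_0=A_M$. This gives (2). □

The last lemma is the main step for additive rules. It shows that any additive score rates some sum of a few steps no higher than a function of smaller norm.

**Lemma 6.** *Fix $y_1\ge0$ and $E>1/(1+\cosh y_1)$. There is an integer $b_1$ such that the following holds for all sufficiently large $R$. Let $z_1,\dots,z_M$ be real numbers with $My_1\le R$, and let $g_i:[0,\infty)\to\mathbb R$ be nondecreasing. Then there exist $1\le b\le b_1$, points $x_1,\dots,x_b\in[-R,R]$, and a nonnegative $f\in\mathcal H$ with $\|f\|^2\le E$, such that*
$$\sum_ig_i\{q(z_i)\}\le\sum_ig_i\{f(z_i)\},\qquad q=b^{-1/2}\sum_{l=1}^bK_{x_l}.$$

**Proof.** Fix $1/(1+\cosh y_1)<E_0<E_1<E_2<E$.

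*Step 1. The levels.* Every function used below is a combination of kernels $K_x$ with $|x|\le R$. Such a function satisfies $f(z)=K(z,\bar z)f(\bar z)$, where $\bar z$ is the point of $[-R,R]$ nearest to $z$. Absorbing this factor into $g_i$ and merging coincident points, we may assume that the $z_i$ are distinct and lie in $[-R,R]$.

Add the points $\pm R$ and all multiples of a large constant $H$ in $[-R,R]$, with $g_i=0$ at the new points. Call the resulting ordered set $Z$. Its $\nu\le M+2R/H+2$ gaps $h_i$ are at most $H$ and sum to $2R$.

Let the measure $\pi$ put mass $1/2$ at each of $\pm R$, and mass $\sinh(h_i/2)$ at the midpoint of the $i$th gap. Its total mass $|\pi|$ is at least $R$. Put $D=\|\chi_Z\|^2\le1+R/2$. Jensen's inequality gives, for $H$ and then $R$ large enough,
$$\frac D{|\pi|}\le\frac1R+\frac{\tanh\{R/(2\nu)\}}{\sinh(R/\nu)}=\frac1R+\frac1{1+\cosh(R/\nu)}\le E_0.\tag{A.7}$$

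For $z\in Z$, the terms of $\int K(z,x)^2d\pi(x)$ on each side of $z$ telescope to $1/2$. Also, the $\pi$-mass of a unit interval is bounded in terms of $H$. Hence there is $C=C(H)\ge1$ such that
$$\int K(z,x)^2I\{K(z,x)^2\le a\}\,d\pi(x)\le\min(1,Ca),\qquad z\in Z,\ a>0.\tag{A.8}$$

*Step 2. The function $f$.* Put $g_*=\sum_ig_i(2/R)$. Define $\bar g_i(v)=g_i(v+1/R)-g_i(2/R)$ for $v>1/R$, and $\bar g_i(v)=0$ otherwise. Let
$$\Gamma=\max_{Z'}\sum_{z_i\in Z'}\bar g_i\big(\sqrt{E_2}/\|\chi_{Z'}\|\big),$$
where $Z'$ ranges over blocks of consecutive points of $Z$. For a maximizing block, take
$$f=\sqrt{E_2}\,\chi_{Z'}/\|\chi_{Z'}\|+2\chi_Z/R.$$
Then $\|f\|^2\le E$ for large $R$, and $\sum_ig_i\{f(z_i)\}\ge g_*+\Gamma$.

Fix an integer $b_0\ge1/(E_2-E_1)$, and let $u\ge b_0$. Give $z_i$ the coordinate $\sum_{l<i}\tanh(h_l/4)\in[0,D-1]$, and cut this range into intervals of length $E_1u$. This divides $Z$ into at most $1+D/(E_1u)$ blocks, each with $\|\chi_{Z'}\|^2\le1+E_1u\le E_2u$. Therefore
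$$\sum_i\bar g_i(u^{-1/2})\le\Gamma\{1+D/(E_1u)\},\qquad u\ge b_0.\tag{A.9}$$

*Step 3. A random signal.* Choose $b\in\{b_0+1,\dots,b_1\}$ with probability $1/(b\Lambda)$, where $\Lambda=\sum_{b_0<b\le b_1}1/b$. Let $\xi$ be an independent uniform variable on $(0,1)$. Let $x_l$ be the $(l-\xi)/b$ quantile of $\pi/|\pi|$. Given $b$, the expected counting measure of the $x_l$ is $b\pi/|\pi|$.

Each interval $[x_l,x_{l+1}]$ has $\pi$-mass at least $R/b_1$. For fixed $b_1$ and large $R$, consecutive points are thus separated by a constant multiple of $R$. It follows that $q(z)\le b^{-1/2}\max_lK(z,x_l)+1/R$ for every $z$, and so
$$g_i\{q(z_i)\}\le g_i(2/R)+\sum_l\bar g_i\{b^{-1/2}K(z_i,x_l)\}.$$
For $0<v\le1$, comparison with an integral gives
$$\sum_{b=b_0+1}^{b_1}\bar g_i(v/\sqrt b)\le v^2\int_{b_0}^{R^2}I(v^2\le b_1/u)\,\bar g_i(u^{-1/2})\,du.$$
Apply this with $v=K(z_i,x)$ and integrate against $\pi$. By (A.7)–(A.9),
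$$\begin{aligned}\mathrm E\sum_ig_i\{q(z_i)\}-g_*&\le\frac\Gamma{\Lambda|\pi|}\int_{b_0}^{R^2}\min\Big(1,\frac{Cb_1}u\Big)\Big(1+\frac D{E_1u}\Big)du\\&\le\Gamma\Big\{\frac{2Cb_1\log R}{\Lambda R}+\frac{E_0}{E_1}\cdot\frac{1+\log(Cb_1/b_0)}\Lambda\Big\}.\end{aligned}$$
Since $\Lambda\sim\log b_1$, the expression in braces is below one if first $b_1$ and then $R$ are large. Some realization therefore satisfies $\sum_ig_i\{q(z_i)\}\le g_*+\Gamma$. □

**Proof of Theorem 1.** Let $N$ be the relevant threshold. In each case we take $Y=U$ and construct $L^{O(1)}$ active predictors, which is at most $d$ for large $n$. The remaining predictors are standard normal and independent of everything else.

We show that, for every rule, there are $k\in\mathcal A$ and a nonnegative $f\in\mathcal H$ such that
$$\|f\|^2\le(1+\varepsilon)\frac{2\log p}N,\qquad\Psi\{q_k(t_j)+\Delta,\ j\in J\}\le\Psi\{f(t_j)+\Delta,\ j\in J\}.\tag{A.10}$$
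Then $\|f\|^2\le(1-\varepsilon^2)\delta^2$. On the events of Lemmas 2(a) and 3, at least $n$ inactive predictors score as high as $X_k$. These events do not depend on the rule, so (A.10) proves the theorem.

*Case 1. Monotone rules, $M\to\infty$.* Put $b=\min(M,L)$ and $R=T-\log(8b)$. For each $x\in b^{-1}\mathbb Z\cap[-R,R]$, use one predictor with inverse regression $\sqrt r\,s_x$. The vector $m$ of these functions satisfies
$$|m|^2\le r\sum_xe^{|x|}\le4bre^R=L.$$
Lemma 4 realizes it with independent standard normal predictors. Each of them is active, because in an independent design an inactive predictor is independent of $Y$.

At most $M$ open intervals of radius $R/M$ cannot cover $[-R,R]$. Hence some grid point $x$ is at distance at least $R/M-1/b=y-o(1)$ from every level of the rule. The expression in braces in (A.4) is increasing in $e^{z-x}$ and in $e^{x'-z'}$. Therefore
$$\|PK_x\|^2\le\{2+o(1)\}/(1+e^y).$$
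The function $f=\sqrt r\,PK_x$ agrees with $\sqrt rK_x$ at all the levels, so it satisfies (A.10).

*Case 2. Monotone rules, $M$ fixed.* Choose $\gamma>0$ with $e^{2\gamma}<1+\varepsilon$. Consider all functions
$$m=\sqrt r\sum_{l=1}^3\theta_ls_{x_l},\qquad\theta_l\in L^{-1}\mathbb Z\cap[0,2],\quad x_l\in L^{-1}\mathbb Z\cap[-2T,2T],$$
that satisfy $\int m^2\ge r$ and $\sup m^2\le2e^{-\gamma}L$. Realize each by Lemma 4 with $\nu=1$, and make the resulting predictors conditionally independent given $U$. The joint density is positive, and the law of each predictor given $U$ and the others depends on $U$. Hence they are all active.

Here $2\log p/N\sim\eta r$. It suffices to verify (A.10) along a subsequence of an arbitrary sequence of level sets. Move every level outside $[-T,T]$ to the nearer endpoint. Repeat a level if necessary to obtain $z_1\le\dots\le z_M$. Pass to a subsequence on which the numbers $A_i$ in (3) converge in $[0,\infty]$.

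Suppose first that some $A_i\to\infty$. Take $x=-T+2$ if $i=0$, take $x=T-2$ if $i=M$, and take $x=(z_i+z_{i+1})/2$ otherwise. By (A.4), $\|PK_x\|^2$ is at most $e^2\eta/A_i^2$ in the first two cases and $\eta/A_i$ in the third. It is thus $o(\eta)$. After rounding $x$ to the grid, $\sqrt r\,s_x$ belongs to our family. By (A.2), $f=\sqrt r\,PK_x$ agrees with $\sqrt rK_x$ at the original levels too, and (A.10) follows.

Otherwise all limits are finite. They are positive because their product is $c_M$, and we denote them again by $A_i$. In this case no level was moved, and the gaps tend to infinity. Since $V$ is homogeneous, Lemma 5 implies that $V(A)\ge1$. After scaling down a maximizer, we obtain an admissible $w$, with at most three nonzero entries, for which (A.6) equals one.

Write the terms of (A.6) as $\theta_0^2,\dots,\theta_M^2$. For the nonzero terms put
$$x_0=-T+2\gamma+\log\theta_0^2,\qquad x_i=\frac{z_i+z_{i+1}}2\ \ (0<i<M),\qquad x_M=T-2\gamma-\log\theta_M^2.$$
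Let $m=\sqrt r\sum_i\theta_is_{x_i}$, with corresponding $q\in\mathcal H$. Then $\int m^2\ge r\sum_i\theta_i^2=r$. Each end step has absolute value $e^{-\gamma}\sqrt{2L}$ on its own tail and $o(1)$ elsewhere. The interior step is uniformly $o(1)$. Thus $\sup m^2\le\{2e^{-2\gamma}+o(1)\}L$.

By (3) and (A.4),
$$\theta_i^2\|PK_{x_i}\|^2\le\{e^{2\gamma}+o(1)\}\eta w_i.$$
Since $w_{i-1}w_i=0$, these projections involve disjoint sets of levels. They are therefore asymptotically orthogonal, and $\|Pq\|^2\le\{e^{2\gamma}+o(1)\}\eta r$. Round the $\theta_i$ upward and the $x_i$ to the grid. This gives a member of our family and changes the upper bounds by factors $1+o(1)$. Now $f=Pq$ satisfies (A.10).

*Case 3. Additive rules.* By passing to subsequences, assume that $y\to y_0\in[0,\infty]$. If $y_0=\infty$, then $N_M^{\rm add}\sim N_M^{\rm mon}$, and Cases 1 and 2 apply with $\varepsilon/2$.

If $y_0<\infty$, then $M\to\infty$ and $2\log p/N\sim r/(1+\cosh y_0)$. Choose $y_1\in[0,y_0)$, or $y_1=0$ if $y_0=0$, and $E$ such that
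$$\frac1{1+\cosh y_1}<E<\frac{1+\varepsilon}{1+\cosh y_0}.$$
Take $b_1$ from Lemma 6 and $R=L-\sqrt L$, so that $My_1\le R$ eventually. Use one predictor for each function
$$\sqrt{r/b}\sum_{l=1}^bs_{x_l},\qquad1\le b\le b_1,\quad x_l\in L^{-1}\mathbb Z\cap[-R,R].$$
There are $L^{O(1)}$ such functions. Each has variance between $r$ and $b_1r$, and its square is at most $b_1e^{-\sqrt L}$. Lemma 4 realizes them jointly with independent standard normal predictors.

Given an additive rule, apply Lemma 6 with $g_j(v)=\psi_j(e^{1/L}\sqrt r\,v+\Delta)$. Rounding the $x_l$ to the grid increases $q$ by a factor at most $e^{1/L}$. Hence the function $e^{1/L}\sqrt r\,f$ satisfies (A.10). □

**Proof of Theorem 2.** By (C3), it suffices to show that every active predictor scores higher than every null predictor.

All the levels $z_i$ have $e^{-|z_i|}\ge r/(4L^2)$, and $n\ge r^{-1}\log p$. By (7), rounding to a sample level changes each $z_i$ by $o(1)$, uniformly. It changes the values of $q_k$, the kernel entries and $\lambda$ by factors $1+o(1)$. For $\lambda$ this follows from the positivity of the entries. Fix an active predictor and drop its index.

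*Case 1. $M$ fixed.* The gaps diverge, so $\lambda\to1$ for rule (5). Both thresholds are asymptotic to $2\log p/(\eta r)$. By (A.5), it suffices to prove that
$$\sum_iq(z_i)^2\ge\{1-o(1)\}\eta r.$$
Suppose instead that $\|q\|^2=r$ and $\sum_iq(z_i)^2\le\theta\eta r$ for a fixed $\theta<1$.

Let $\mu_i$ be the restriction of $\mu$ to the cell $(z_i,z_{i+1}]$, where $z_0=-\infty$ and $z_{M+1}=\infty$. For $1\le i\le M$, put
$$u_i=(\eta r)^{-1/2}\int K_{z_i}\,d\mu_{i-1},\qquad v_i=(\eta r)^{-1/2}\int K_{z_i}\,d\mu_i.$$
Then $\sum_i(u_i+v_i)^2\le\theta$. We bound the double integral in (A.1) cell by cell.

By the equality case of (A.2), pairs from different cells contribute at most $2\sum_iq(z_i)^2=o(r)$. Within an interior cell,
$$K(x,x')\le e^{(z_{i+1}-z_i)/2}K(z_i,x)K(x',z_{i+1}),$$
so that cell contributes at most $2rA_iv_iu_{i+1}$.

The first cell contributes the variance of $g(u)=\{m(\tau_1+)-m(u)\}_+$, where $\tau_1\le1/2$ is the level with logit $z_1$. We have
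$$\int g=\int_{(0,\tau_1]}u\,dm(u)=e^{z_1/2}\sqrt{\eta r}\,u_1=\frac{rA_0u_1}{\sqrt{2L}}.$$
Monotonicity gives $m(\tau_1+)\le\sqrt{2r}$, so $g\le|m|+1$. By (A.3),
$$\int g^2\le(B+1)\int g+o(r)=rA_0u_1+o(r).$$
The last cell is treated in the same way. Consequently,
$$1\le A_0u_1+A_Mv_M+\sum_{0<i<M}2A_iv_iu_{i+1}+o(1).$$

The expression on the right is affine in each pair $(u_i,v_i)$. Keeping each sum $u_i+v_i$ fixed, we can arrange that $u_iv_i=0$ for all $i$ without decreasing it. Put $w_0=u_1^2$, $w_M=v_M^2$, and $w_i=2v_iu_{i+1}$ otherwise. Then $w/\theta$ is admissible in Lemma 5. The right side is therefore at most $\sqrt\theta\,V(A)+o(1)\le\sqrt\theta+o(1)$, a contradiction.

*Case 2. $M\to\infty$.* Replacing $M$ by $M'$ changes the thresholds by factors $1+o(1)$, so assume that $M=M'$. Then $\ell\to\infty$ and $h/2=y+o(1)$.

Replace $m$ by its average on each of the two tails where the absolute logit exceeds $T+\ell$. These tails have total measure at most $re^{-\ell}/L$. By (A.3), the resulting $\bar q$ satisfies $\|\bar q\|^2\ge r-o(r)$. Its measure $\bar\mu$ is supported on $[-T-\ell,T+\ell]$. Also $\bar q\le q$, because averaging replaces the concave function $-\int_0^\tau m$ by chords on the tails.

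Consider rule (5). Over the infinite grid with spacing $h$, the sum $\sum_iK(z_i,x)^2$ is at least $1/\sinh(h/2)$. If $|x|\le T+\ell$, the terms absent from (4) total at most $e^{-\ell}/\sinh(h/2)$. By (A.1) and (A.2),
$$\sum_i\bar q(z_i)^2\ge\iint K(x,x')\sum_iK(z_i,x)^2\,d\bar\mu(x)\,d\bar\mu(x')\ge\frac{\{1-o(1)\}r}{\sinh(h/2)}.$$
Bounding $\lambda$ by the largest row sum gives $\lambda\le\{1+o(1)\}\coth(h/4)$. Hence $W/\lambda\ge\{1-o(1)\}r/(1+\cosh y)$, and (A.5) proves (ii).

For rule (6), let $P$ be the projection for the rounded levels. In an interior cell, the expression in braces in (A.4) is at least
$$1-\tanh\{(z'-z)/4\}\ge\{2-o(1)\}/(1+e^y).$$
For points of the support of $\bar\mu$ in an end cell, it is at least $e^{\ell-y-o(1)}$, which is larger. For points in different cells, $\langle PK_x,PK_{x'}\rangle=K(x,x')$. Therefore
$$\|P\bar q\|^2\ge\{2-o(1)\}r/(1+e^y).$$

The coefficients $\alpha_j$ of $P\bar q/\|P\bar q\|$ are feasible in (6). Taking the inner product with $\chi_Z$, where $Z$ is the set of rounded levels, gives $\sum_j\alpha_j\le\sqrt{1+\log n}$. By Lemma 2(a), the active score is at least $\|P\bar q\|-o(\delta)$.

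Finally, changing the signs of some $\alpha_j$ cannot increase the quadratic form in (6). Thus $\sqrt nS_k^{\rm mon}$ is at most the length of the projection of $\mathbf x_k$ onto the span of $\{\mathbf v_j:j\in J\}$. This span has dimension at most $\lceil L^2\rceil=o(\log p)$. By Lemma 2(b), all null scores are at most $\{1+o(1)\}\delta$. This proves (i). □

*Justification of Remark 2.* A column of normal scores is the conditional expectation of the column $(Z_{ik})_i$ given its ranks. By Jensen's inequality, Lemma 2(b) still applies.

The Euclidean distance between the two columns is a 1-Lipschitz function of $(Z_{ik})_i$. Its second moment is the sum of the variances of the normal order statistics. This sum is at most $n$ times the expected squared 2-Wasserstein distance between the empirical and the true normal law, and that expectation is $O(n^{-1}\log\log n)$ [4]. By Gaussian concentration, the distance is $O(\sqrt{\log n})$ for all active columns, with probability tending to one. Each active $\hat q_{kj}$ thus changes by $o(\Delta)$, and Lemma 2(a) also applies. □

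**Proof of Theorem 3.** *Step 1. Eigenvalues.* Put $\sigma_j=\sqrt{j(n-j)}$. Then $K(t_j,t_l)=nD_{jl}/(\sigma_j\sigma_l)$, where the matrix $D_{jl}=\min(j,l)-jl/n$ is the inverse of the negative second difference matrix. Its row sums are $\sigma_j^2/2$.

For QC-SIS, $(\sigma_j)$ is therefore a positive eigenvector with eigenvalue $1/2$, so $\lambda=1/2$. For SIRS the weighted matrix is $(D_{jl}/n^2)$, so $\lambda=\{2n\sin(\pi/2n)\}^{-2}\to\pi^{-2}$.

*Step 2. Sufficiency.* Let $\int m^2=r$, and put $G(\tau)=-\int_0^\tau m$. This function is concave and vanishes at $0$ and $1$. The two population scores are
$$W^{\rm QC}=\sum_jG(j/n)^2\Big(\frac1j+\frac1{n-j}\Big),\qquad W^{\rm SIRS}=\frac1n\sum_jG(j/n)^2.$$
We claim that
$$W^{\rm QC}\ge\{1-o(1)\}\frac{r^2}4,\qquad W^{\rm SIRS}\ge\{1-o(1)\}\frac{r^2}{8L}.\tag{A.11}$$
We may assume that the score in question is at most $r^2$. Concavity then gives $\max G\le Cr$ and $|m(\tau)|\le Cr/\min(\tau,1-\tau)$.

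Fix $\gamma\in(0,1)$, and let $a\sim r^{1-\gamma}$ be a multiple of $1/n$. Then $\int_a^{1-a}m^2=O(r^2/a)=o(r)$. Put $g_1=G(a)$ and $g_2=G(1-a)$. Since $m(1/2)=O(r)$, the integral of $|m|$ outside $[a,1-a]$ is at most $g_1+g_2+O(ar)$. By (A.3),
$$g_1+g_2\ge\{1-o(1)\}r/\sqrt{2L}.$$

On $[a,1-a]$ the function $G$ lies above its chord, so $W^{\rm SIRS}\ge\{1-o(1)\}(g_1+g_2)^2/4$. Moreover, $G(\tau)\ge g_1(1-\tau)$ for $\tau\ge a$, and $G(\tau)\ge g_2\tau$ for $\tau\le1-a$. Hence
$$W^{\rm QC}\ge(g_1^2+g_2^2)\{\log(1/a)-2\}\ge\{1-\gamma-o(1)\}r^2/4.$$
Since $\gamma$ is arbitrary, (A.11) follows. Together with (A.5), it proves sufficiency.

*Step 3. Necessity.* Use the signal (8) for one predictor, and let the others be independent standard normal noise. Then $G(\tau)=H\min(\tau,\alpha,1-\tau)$ and $(H\alpha)^2=r^2/(8cL)$. It follows that
$$W^{\rm SIRS}\le\frac{r^2}{8cL},\qquad W^{\rm QC}\le2(H\alpha)^2\{\log(1/\alpha)+C\}=\{1+o(1)\}\frac{r^2}{4c}.$$
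Take $c>1-\varepsilon$. By (A.5), there is a fixed $\theta<1$ such that $\sqrt{\hat W_1/\lambda}\le\theta\delta$ with probability tending to one.

By the Perron–Frobenius theorem, the maximum defining $\lambda$ is attained at a nonnegative $f$. Apply Lemma 3 to $\theta'\delta f$, where $\theta<\theta'<1$. It gives $n$ null predictors with $\sqrt{\hat W_k/\lambda}\ge\theta'\delta$. The procedure therefore fails.

*Step 4. The statistic of [15].* That statistic is $\tilde w_k=n^{-2}\sum_{j=1}^n(\mathbf a_j^\top\mathbf x_k)^2$, where
$$\mathbf a_j=\Big(\frac{\tau_j-I(i<j)}{\sqrt{n\tau_j(1-\tau_j)}}\Big)_{i\le n},\qquad\tau_j=\frac j{n+1}.$$
For $j<n$, the numerator vectors of $\mathbf a_j$ and $\mathbf v_j$ differ by at most $2$ in norm. Their squared denominators differ by at most $1$, and both are at least $\min(j,n-j)/4$. Also $|\mathbf a_n|=O(1)$. With $\mathbf v_n=0$, we obtain $\sum_j|\mathbf a_j-\mathbf v_j|^2=O(\log n)$.

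The inequality of [10], applied to the unordered columns, gives $\max_k|\mathbf x_k|^2=O(n+\log p)$ with probability tending to one. On that event,
$$\max_k\big|\tilde w_k^{1/2}-\hat W_k^{1/2}\big|=O\big(n^{-1}\sqrt{(n+\log p)\log n}\big)=o(\delta).$$
Steps 2 and 3 separate the square roots of the scores by at least a fixed multiple of $\delta$. Both conclusions therefore hold for $\tilde w_k$. □
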